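# Shrinking Is Not Resetting: The Regret of Thompson Sampling with Adaptive Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADS-bandit runs a stationary bandit algorithm on an ADWIN window: when it detects a change, it drops the old part of the window and keeps the recent part. Komiyama, Fouché and Honda found that it performs well under global changes, in which all arms move together. They proved regret bounds only for a variant that erases the whole window and adds monitoring pulls. We determine which of their rates in the horizon $T$ carry over to ADS-bandit. The $\tilde O(\sqrt T)$ rate for abrupt changes does not. For every $\gamma>0$ there is a two-armed Bernoulli instance, with means independent of $T$ and one common shift of both arms, on which ADS-bandit has expected regret at least $T^{1-\gamma}$. This holds with Thompson sampling or KL-UCB and with every rule for choosing the split. The $\tilde O(T^{1-d/3})$ rate for gradual changes of speed $T^{-d}$ does carry over for Thompson sampling, with no monitoring and no knowledge of $d$. The proof rests on a regret bound for Thompson sampling on windows chosen after seeing the data.

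## 1 Introduction

### 1.1 Motivations

A change detector needs observations from the new regime before it can raise an alarm. It is natural to keep those observations afterwards, and the ADWIN algorithm of Bifet and Gavaldà (2007) does so. Fouché et al. (2019) combined ADWIN with Thompson sampling (TS) to monitor sensor streams.

Komiyama et al. (2021) formalized this design as ADS-bandit and studied it under global changes. They left its regret open and analyzed a modification, ADR-bandit, which resets after every detection and regularly pulls a monitoring arm. In their experiments the two algorithms are almost indistinguishable. This raises the question of whether the guarantees of ADR-bandit extend to the simpler algorithm.

### 1.2 Challenges in shrinking windows

Komiyama et al. (2021, Section 5.1) name two obstacles. The retained window may contain *stale* observations, made before the change. Also, if play passes to another arm just as the change occurs, the change may never be detected.

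TS adds a third obstacle. Its standard analysis averages over the first $n$ rewards of the best arm. A shrinking window instead contains a suffix of the rewards, and this suffix is selected by looking at them.

### 1.3 Contributions

We show that each of the first two obstacles can cause nearly linear regret (Section 4). In our main example, both arms rise by the same amount in the middle third of the horizon. The best arm stays the same, and the change is detected within $O(\log T)$ rounds. A few stale observations nevertheless make the algorithm abandon the best arm for good.

We then overcome the third obstacle with a general bound for TS on data-dependent windows. It implies that under gradual global changes, ADS-TS needs neither resets nor monitoring (Section 5). To our knowledge, these are the first upper and lower bounds on the regret of ADS-bandit in nonstationary environments.

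**Table 1.** Expected regret under global changes. The second row is proved here.

| | One abrupt change | Gradual changes of speed $T^{-d}$ |
|---|---|---|
| ADR-TS | $\tilde O(\sqrt{KT})$ | $\tilde O(\sqrt K\,T^{1-d/3})$, monitoring tuned to $d$ |
| ADS-TS | $T^{1-o(1)}$ in the worst case | $\tilde O(K\,T^{1-d/3})$, no tuning |

## 2 Related Work

### 2.1 Change detection

Bifet and Gavaldà (2007) studied the false positive and false negative rates of ADWIN. Komiyama et al. (2021) bounded its total estimation error on one fully observed stream. There, new observations keep diluting the stale ones. In a bandit, stale observations can stop new ones from being collected. Gafni et al. (2026) study the reuse of possibly contaminated observations when regimes recur.

### 2.2 Nonstationary bandits

*Active methods.* The guarantees of Mukherjee and Maillard (2019), Besson et al. (2022) and Huang et al. (2025) concern algorithms that restart at a detection. They do not apply when part of the window is retained.

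*Passive methods.* Trovò et al. (2020) and Fiandri et al. (2024) analyze TS on a sliding window of predetermined length. Our analysis uses saturated arms and inverse posterior probabilities, both due to Agrawal and Goyal (2012, 2013). The new step is to control the selection of the window.

*Lower bounds for specific algorithms.* Mendelson and Tadmor (2025) exploit the inertia of empirical means to defeat algorithms such as sliding-window UCB. Fan and Glynn (2021) show that asymptotically optimal algorithms can have polynomial regret under slight misspecification. Our main example uses that fragility, but here the detector itself produces the misspecified sample.

## 3 Bandits with Adaptive Windows

There are $K\le T$ arms. Rewards are independent Bernoulli variables whose means $\mu_{i,t}$ are fixed in advance. The algorithm pulls arm $I(t)$ in round $t$, and
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_i\mu_{i,t}-\mu_{I(t),t}\Big).$$
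We write $L=\log T$ and assume $L\ge1$. For an interval $V$ of rounds, $N_i(V)$ counts the pulls of arm $i$ in $V$. The average reward of these pulls is $\hat\mu_{i,V}$, and the average of their means is $\bar\mu_{i,V}$. The Bernoulli divergence is denoted by $\mathrm{kl}$. The next two definitions follow Komiyama et al. (2021).

**Definition 1** (Global changes). Consider an abrupt change in which the smallest jump among the arms is $\zeta>0$. It is *global* with constant $C^{\rm ab}$ if every jump is at most $C^{\rm ab}\zeta$. It is *detectable* if both adjacent stationary segments have length at least $72KL/\zeta^2$.

An environment is *globally gradual* with speed $b\in(0,1)$ and constant $C\in(0,1]$ if, for all $i,j,s,t$,
$$|\mu_{i,t+1}-\mu_{i,t}|\le b,\qquad |\mu_{i,t}-\mu_{i,s}|\ge C\,|\mu_{j,t}-\mu_{j,s}|.$$

The confidence parameter is $\delta=T^{-r}$ for a constant $r\ge3$. The theorems for ADR-bandit use $r=3$. Put
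$$\Lambda=\log(1/\delta),\qquad w(n)=\sqrt{\Lambda/(2n)}.$$

**Definition 2** (ADS-bandit). A split of an interval into a prefix $W_1$ and a suffix $W_2$ is *significant* for arm $i$ if both parts contain pulls of $i$ and
$$|\hat\mu_{i,W_1}-\hat\mu_{i,W_2}|\ge w(N_i(W_1))+w(N_i(W_2)).$$
In round $t$, ADS-bandit applies its base algorithm to the data in a window $W(t)=[l(t),t-1]$, which is initially empty. It then appends round $t$. While a significant split exists, it chooses one and *cuts* the window down to $W_2$. Any nonanticipating way of making this choice is a *split rule*.

Suppose that arm $i$ has $S$ successes in $N$ pulls in the window. TS gives it the score $\theta_{i,t}\sim\mathrm{Beta}(S+1,N-S+1)$. KL-UCB gives it the score $\max\{x:N\,\mathrm{kl}(S/N,x)\le\log(t/N)\}$, or $1$ if $N=0$. The arm with the highest score is pulled, and ties are broken in a fixed order.

We repeat cuts within a round, as ADWIN does. The pseudocode of ADS-bandit displays one cut per round. Our lower bounds hold under both conventions, while Theorem 8 uses repeated cuts.

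**Proposition 3** (Uniform concentration). With probability at least $1-2T^{-1/2}$, the following event $\mathcal H$ holds: for all $i$ and $V$ with $n=N_i(V)\ge1$,
$$|\hat\mu_{i,V}-\bar\mu_{i,V}|\le\sqrt{\frac{5L}{4n}}\le\frac{11}{12}\,w(n).\tag{1}$$

*Proof.* For each round $u$ and each $n\le T$, apply the Azuma–Hoeffding inequality to the first $n$ pulls of arm $I(u)$ from round $u$ on. Each of these $T^2$ bounds fails with probability at most $2T^{-5/2}$. ∎

The same bound holds for all blocks of an i.i.d. Bernoulli sequence of length $T$.

## 4 Analysis of ADS-bandit for Abrupt Changes

### 4.1 Stale observations

**Theorem 4** (Lower bound under one detected change). Let $p\in(0,1)$ and $\gamma>0$. There is $\eta=\eta(p,\gamma,r)\in(0,1-p)$ with the following property. Fix any
$$0\le\mu_2<\mu_1=p,\qquad 1-\eta\le\nu_2<\nu_1\le1.$$
Let two arms have means $(\mu_1,\mu_2)$ up to round $\tau$ and $(\nu_1,\nu_2)$ afterwards. For all large $T$, and all but $O(L^3)$ values of $\tau\in[T/3,2T/3]$, both ADS-TS and ADS-KL-UCB satisfy
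$$\mathbb E[\mathrm{Reg}(T)]\ge T^{1-\gamma}$$
under every split rule.

*Proof sketch.* With probability $T^{-O(a)}$, where $a$ is a small constant, the last rewards of arm 1 before the change are a run of ones followed by about $aL$ zeros. The run of ones makes the detector fire early, before the new observations are significant on their own. Every significant split therefore retains the zeros. Under a mean close to one, these zeros would be extremely unlikely. The base algorithm concludes that arm 1 is worse than arm 2 and never pulls it again. Appendix B.1 gives the full proof. ∎

This change is global and detectable, so the $\tilde O(\sqrt T)$ bound for ADR-TS applies to it. Taking $\mu_1-\mu_2=\nu_1-\nu_2$ gives a common shift, with $C^{\rm ab}=1$. The theorem covers an open set of means, so it does not depend on ties or on deterministic rewards.

**Remark 5** (Other confidence levels). For $0<r<3$, Theorem 4 still holds when $p$ is small enough. The proof needs $r\ge3$ only to bound deviations by $\frac{11}{12}w(n)$ in i.i.d. sequences with means $\mu_1,\mu_2,\nu_2$. The quantity $\inf_x\mathrm{kl}(x,\mu)/(x-\mu)^2$ tends to infinity as $\mu$ tends to $0$ or $1$. Hence the Chernoff bound gives the same conclusion once $p$ and $\eta$ are small.

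### 4.2 Undetected changes

The second obstacle leads to a separate failure, which a reset alone would not prevent.

**Theorem 6** (Lower bound under one undetected change). Let the means be $(1/4,0)$ up to round $\tau=\lceil300L\rceil$ and $(1,3/4)$ afterwards. For large $T$, this change is detectable and global with $C^{\rm ab}=1$, and ADS-TS satisfies
$$\mathbb E[\mathrm{Reg}(T)]\ge T\exp\big(-O((\log\log T)^2)\big).$$
The same holds if every cut is replaced by a reset.

*Proof sketch.* Arm 2 has only $O(\log\log T)$ observations at the change. If it takes over immediately, neither arm has enough observations on both sides of the change to produce a significant split. See Appendix B.2. ∎

## 5 Analysis of ADS-bandit for Gradual Changes

### 5.1 Thompson sampling on data-dependent windows

The next result assumes neither global changes nor a particular detector.

**Theorem 7** (Regret of TS on adaptive windows). Run TS on windows $W(t)=[l(t),t-1]$, where $l(t)\le t$ is nondecreasing and is chosen before round $t$ by any nonanticipating rule. Fix $\epsilon\ge0$ and integers $n,J\ge1$. Let $\mathcal R$ be the event that the following conditions hold.

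- **(a)** For every $t$, each arm's mean varies by at most $\epsilon$ over $[l(t),t]$.
- **(b)** For every $t$, either $l(t)=1$ or some arm has at least $n$ pulls in $W(t)$.
- **(c)** The horizon can be divided into at most $J$ intervals so that every $W(t)$ contains all earlier rounds of the interval containing $t$.

Then, with a universal implied constant,
$$\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal R}]=O\Big(\epsilon T+\sqrt{JKTL}+L^{9/4}\big(T/\sqrt n+\sqrt T\big)\Big).$$

*Proof sketch.* The danger is that the rule selects an unlucky suffix of the best arm's rewards. We place $O(T/n+1)$ checkpoints, each determined before the rewards that follow it. Whenever a well-sampled poor arm is pulled, condition (b) forces the best arm's retained observations to be among its first few after a checkpoint. A maximal inequality then controls all suffixes of these few observations at polylogarithmic cost. See Appendix C.1. ∎

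### 5.2 Regret bound of ADS-TS

**Theorem 8** (Upper bound under gradual changes). In every globally gradual environment with speed $b$ and constant $C$, and under every split rule, ADS-TS satisfies
$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\Big(\frac KC\,Tb^{1/3}+\sqrt{KT}\Big).$$
For constant $C$ and $b=T^{-d}$ with $0<d\le3/2$, this is $\tilde O(KT^{1-d/3})$.

*Proof sketch.* Within a window, an arm can be pulled frequently only while its mean is close to its window average. Since all means move together, each arm can account for only $\tilde O(b^{1/3}/C)$ of the drift. The drift within a window is therefore $\tilde O(Kb^{1/3}/C)$, whichever arms are pulled. It follows that cuts retain many observations, and Theorem 7 applies. See Appendix C.2. ∎

The algorithm uses neither $b$ nor $C$. The corresponding theorem for ADR-bandit sets its monitoring parameter to $\tilde\Theta((bK)^{-2/3})$.

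## 6 Conclusions

Under gradual global changes, ADS-TS has the same rate in $T$ as ADR-TS. Under abrupt global changes, it admits no bound of the form $O(T^{1-\gamma})$ with a universal $\gamma>0$, even if the implied constant may depend on the means.

Our lower bounds are asymptotic and come from rare events with a large cost. They are consistent with the good performance reported in simulations. We leave open whether the factor $K$ in Theorem 8 can be reduced to $\sqrt K$.

## Appendix A. Lemmas

We use the standard inequalities
$$\mathrm{kl}(x,y)\ge\max\Big\{2(x-y)^2,\ (\sqrt x-\sqrt y)^2,\ x\log\frac{x}{ey}\Big\}.\tag{2}$$
For $\theta\sim\mathrm{Beta}(S+1,N-S+1)$ we have $\Pr[\theta\ge x]=\Pr[\mathrm{Bin}(N+1,x)\le S]$. For $N\ge1$, the Chernoff bound therefore gives
$$\Pr[\theta\ge x]\le e^{-N\,\mathrm{kl}(S/N,x)}\quad\text{if }x\ge S/N.\tag{3}$$
By symmetry, the same bound holds for $\Pr[\theta\le x]$ if $x\le S/N$.

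**Lemma 9** (A few arbitrary observations). Suppose that $n\ge1$ binary observations consist of a block satisfying (1) with mean $p$, together with $k$ arbitrary observations. If $288k^2<n\Lambda$, and in particular if $288k<\Lambda$, their average $\hat\mu$ satisfies $|\hat\mu-p|<w(n)$. For the one-sided bound $\hat\mu>p-w(n)$, it suffices to let $k$ count only the arbitrary zeros.

*Proof.* The block contributes at most $\frac{11}{12}\sqrt{n\Lambda/2}$ to $n|\hat\mu-p|$. The other observations contribute at most $k<\frac1{12}\sqrt{n\Lambda/2}$. Ones contribute nothing to a downward deviation. ∎

If both parts of a split satisfy $|\hat\mu-p|<w(n)$ with the same $p$, the split is not significant.

**Lemma 10** (Maximal inverse posterior probability). Let $y\in(0,1)$ and $k\le T$. Let $Z_N$ be the sum of the first $N$ terms of an i.i.d. Bernoulli$(y)$ sequence, and put
$$\pi=\min_{0\le N\le k}\Pr\big[\mathrm{Beta}(Z_N+1,N-Z_N+1)\le y\mid Z_N\big].$$
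Then $\mathbb E[\min(T,1/\pi)]=O(L^{7/2}/y)$.

*Proof.* Write $\mathrm{kl}^+(x,y)=\mathrm{kl}(x,y)\mathbf 1\{x>y\}$ and $G=\max_{1\le N\le T}N\,\mathrm{kl}^+(Z_N/N,y)$. Let $\Phi$ be the standard normal distribution function. We use two published inequalities.

- Zubkov and Serov (2013): for integers $N\ge1$ and $0\le z\le N$, we have $\Pr[\mathrm{Bin}(N,y)\ge z]\ge\Phi\big(-\sqrt{2N\,\mathrm{kl}^+(z/N,y)}\big)$.
- Garivier and Cappé (2011, Theorem 10): for $x>1$, we have $\Pr[G>x]\le e\lceil xL\rceil e^{-x}$.

The Beta probability in the statement equals $\Pr[\mathrm{Bin}(N+1,y)\ge Z_N+1]$, which is at least $y\Pr[\mathrm{Bin}(N,y)\ge Z_N]$. Thus $\pi\ge y\,\Phi(-\sqrt{2G})$. Since $\Phi(-x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$, where $\pi$ in this last bound is the usual constant, we obtain
$$\min(T,1/\pi)\le 3y^{-1}(1+\sqrt{2L})\,e^{\min(G,L)}.$$
Finally, $\mathbb E[e^{\min(G,L)}]\le e+\int_1^Le\lceil xL\rceil\,dx=O(L^3)$. ∎

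## Appendix B. Proofs for Abrupt Changes

In a fixed stationary instance, each base algorithm pulls a suboptimal arm $O(\log t)$ times in expectation during $t$ rounds (Agrawal and Goyal, 2012; Honda, 2019). On $\mathcal H$, no cut occurs before the first change, so ADS-bandit agrees with its base algorithm until then.

### B.1 Proof of Theorem 4

Let $a>0$ be a small constant, and define
$$s=\lceil aL\rceil,\quad \ell=\Big\lceil\frac{4s}{1-p}\Big\rceil,\quad n^*=\frac{\Lambda}{2(1-p)^2},\quad f=\lceil n^*\rceil-1-s,\quad B=\frac{288\Lambda}{(1-p)^4}.$$
Take $a$ small enough that $288(2\ell+s)<\Lambda$ for large $T$. Then
$$w(n^*)=1-p,\qquad \ell<f,\qquad s+f<n^*,\qquad \ell+s+f\le2n^*,\qquad B=288(2n^*)^2/\Lambda.$$
Put $t_0=\tau-\ell-s$.

**Step 1: A stationary reference run.** Run the algorithm with means $(\mu_1,\mu_2)$ throughout. Let $\mathcal A$ be the event that

- $\mathcal H$ holds;
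- arm 1 is pulled in every round within distance $L^2$ of $\tau$;
- the rewards of arm 1 in rounds $t_0+1,\dots,t_0+\ell$ include at least $s$ zeros.

The first condition has probability $1-o(1)$. So does the third, because $\ell(1-p)\ge4s$. The probability that the first holds and the second fails, summed over $\tau$, is at most $(2L^2+1)\cdot O(L)$. Hence $\Pr[\mathcal A]\ge1/2$ for all but $O(L^3)$ values of $\tau$. Fix such a $\tau$.

**Step 2: Coupling with the changed run.** The changed run uses the rewards of the reference run through round $t_0$, and independent rewards afterwards. For TS, generate scores by applying Beta quantile functions to uniform variables. The two runs share these variables until the changed run makes its first cut. After that, the changed run uses fresh ones.

Let $\mathcal P$ be the event that, in the changed run, the rewards of arm 1 for rounds $t_0+1,\dots,\tau+f$ form the word
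$$1^{\ell}\,0^{s}\,1^{f}.$$
We call these rewards *planted*. The event $\mathcal P$ is independent of $\mathcal A$. For $\eta\le1/2$,
$$\Pr[\mathcal P]=p^\ell(1-p)^s\nu_1^f\ge T^{-O(a+\eta)},\tag{4}$$
where the implied constant depends only on $p$ and $r$.

Assume $\mathcal A\cap\mathcal P$ from now on. Every prefix of the planted word has at least as many ones as the corresponding rewards in the reference run. Both scores are nondecreasing in $S$ when $N$ is fixed. By induction, the changed run pulls arm 1 in every planted round up to and including the round of its first cut. Until then no split is significant for arm 2, by (1).

**Step 3: The first cut occurs in a round $t_1\in(\tau+\ell,\tau+f]$.** Through round $\tau+\ell$ there are at most $2\ell+s$ planted observations. By Lemma 9, no split is significant.

Suppose that no cut occurs before round $\tau+f$. In that round, let $W_2$ consist of all planted rounds. Its length $n=\ell+s+f$ is at least $n^*+\ell-1$. Also,
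$$nw(n)=(1-p)\sqrt{nn^*}\le(1-p)(n+n^*)/2.$$
Therefore
$$n\big(\hat\mu_{1,W_2}-p-w(n)\big)\ge\frac{(1-p)(n-n^*)}2-s\ge\frac s2.$$
Thus $\hat\mu_{1,W_2}-p-w(n)\ge s/(4n^*)$, which is bounded below by a positive constant. The prefix $W_1$ contains at least $L^2-O(L)$ pulls of arm 1, so $|\hat\mu_{1,W_1}-p|+w(N_1(W_1))=o(1)$. The split is significant for large $T$.

**Step 4: The retained window is short.** Consider any significant split of $[1,t_1]$. Its prefix either contains no planted observation or contains more than $B$ pulls of arm 1. In both cases Lemma 9 applies to the prefix. It therefore cannot apply to the suffix, which must contain at most $B$ pulls of arm 1. Since $B=o(L^2)$, the suffix contains no pull of arm 2.

**Step 5: The planted zeros are retained.** We claim that, as long as arm 1 is not pulled after $t_1$, no cut triggered by arm 1 removes a planted zero. This includes all cuts in round $t_1$.

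Consider a split that would remove one, and let $n_1,n_2\ge1$ be the counts of arm 1 in its two parts. The observations of arm 1 in $W_2$ form a suffix of $0^s1^{t_1-\tau}$. Hence
$$n_2<n^*,\qquad w(n_2)>1-p,\qquad \hat\mu_{1,W_2}\ge\frac{\ell}{\ell+s}\ge p.$$
In one direction, $\hat\mu_{1,W_1}-\hat\mu_{1,W_2}\le1-p<w(n_2)$. In the other, the one-sided part of Lemma 9 gives
$$\hat\mu_{1,W_2}-\hat\mu_{1,W_1}<1-p+w(n_1)<w(n_1)+w(n_2).$$
The split is not significant, which proves the claim.

**Step 6: Arm 1 is abandoned.** Until arm 1 is pulled again or arm 2 triggers a cut, the window contains $N\le B$ observations of arm 1, of which $Z\ge s$ are zeros. It also contains all later observations of arm 2, because a cut triggered by arm 1 retains round $t_1$. Set
$$y=\frac{a(1-p)^4}{288\,e\,r}\,e^{-2/a},\qquad \eta=y/2.$$
Then $Z/N\ge s/B\ge e^{1+2/a}y$. By (2),
$$N\,\mathrm{kl}(Z/N,y)\ge Z\log\frac{Z}{eNy}\ge2L.$$
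The KL-UCB score of arm 1 is therefore below $1-y$. By (3), its TS score exceeds $1-y$ with probability at most $T^{-2}$ per round.

Now consider the fresh i.i.d. rewards that arm 2 would produce if it were pulled in every remaining round. Since $\nu_2>1-y$, with positive probability all their running averages exceed $1-y$ and converge to $\nu_2$. On this event, every KL-UCB score of arm 2 exceeds $1-y$.

For TS, condition on such a reward sequence. The scores are independent, and each exceeds $1-y$ with positive probability. By (3), the complementary probabilities are summable. Thus, for either base algorithm, all scores of arm 2 exceed $1-y$ with probability at least some $c>0$ that does not depend on $T$.

By (1), these rewards produce no significant split, except with probability $2T^{-1/2}$. Consequently, given $\mathcal A\cap\mathcal P$, arm 2 is pulled in every round after $t_1$ with probability at least $c-o(1)$. Combining this with (4) and $\eta\le a$ gives
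$$\mathbb E[\mathrm{Reg}(T)]\ge\frac c4\,T^{-O(a)}\,(\nu_1-\nu_2)\,(T/3-f).$$
Choose $a$ so that the exponent $O(a)$ is at most $\gamma/2$. This choice depends only on $p,\gamma,r$, and the theorem follows for large $T$. ∎

### B.2 Proof of Theorem 6

Both jumps equal $3/4$, so detectability requires segments of length $256L$. This holds for large $T$.

Let $z$ be the number of pulls of arm 2 up to round $\tau$. By Markov's inequality, there is a constant $A$ such that, with probability at least $1/2$, inequality (1) holds through round $\tau$ and $z\le A\log L$. Condition on such a history. Arm 1 then has at least $255L$ observations, with average at most $1/3$. By (2) and (3), while these observations remain unchanged, its score exceeds $1/2$ with probability at most $T^{-14}$ per round.

Let $S_k$ be the sum of the next $k$ rewards of arm 2. With probability bounded below by a positive constant, these rewards satisfy (1) and $S_k\ge5k/8$ for all $k\le T$. Condition on such a sequence, and consider the score of arm 2 after $k$ further pulls.

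- If $k\le8z$, the Beta–binomial identity shows that the score exceeds $1/2$ with probability at least $2^{-(9z+1)}$.
- If $k>8z$, the empirical mean is at least $5/9$. By (2) and (3), the score exceeds $1/2$ with probability at least $1-e^{-k/162}$.

The product of these probabilities is $\exp(-O(z^2+1))$. With probability $\exp(-O((\log L)^2))$, therefore, every later score of arm 2 exceeds $1/2$ and no later score of arm 1 does.

On this event no split is ever significant. For arm 1 this follows from (1). For arm 2 it follows from Lemma 9 with $p=3/4$, since $288z<\Lambda$. Arm 2 is pulled in every remaining round, and the regret is at least $(T-\tau)/4$. No detection occurs, so replacing cuts by resets changes nothing. ∎

## Appendix C. Proofs for Gradual Changes

### C.1 Proof of Theorem 7

Write $\lambda_{i,t}=1-\theta_{i,t}$, so that TS pulls the arm with the smallest $\lambda_{i,t}$. Generate rewards from independent uniform variables $U_{i,k}$. If the $k$th pull of arm $i$ occurs in round $t$, it returns zero exactly when $U_{i,k}\le1-\mu_{i,t}$. Below, the history includes the variables $U_{i,k}$ already used.

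**Step 1: Concentration.** Let $\mathcal G$ be the event that both of the following hold.

- For every arm $i$, round $u$ and level $x=1-\mu_{i,u}\pm2\epsilon$, clipped to $[0,1]$, the fraction $\hat x$ of any $N$ consecutive variables among $U_{i,1},\dots,U_{i,T}$ that are at most $x$ satisfies $|\sqrt{\hat x}-\sqrt x|\le3\sqrt{L/N}$.
- Whenever $N=N_i(W(t))\ge1$, we have $\big|\sqrt{\lambda_{i,t}}-\sqrt{1-\hat\mu_{i,W(t)}}\big|\le2\sqrt{L/N}$.

The Chernoff bound, (2), (3) and a union bound give $\Pr[\mathcal G^c]=O(T^{-2})$. In Steps 2–4 we work on $\mathcal G\cap\mathcal R$.

**Step 2: Checkpoints.** Round 1 is a checkpoint. After a checkpoint $u$, the next one is the first round $t$ such that some arm has $\lceil n/2\rceil$ pulls in $[u,t-1]$. There are at most $2T/n+1$ checkpoints, and each is known before its round begins. Condition (b) gives, for $u\le t'$,
$$\max_iN_i([u,t'-1])<n\quad\Longrightarrow\quad l(t')\le u.\tag{5}$$

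Assign round $t$ to the last checkpoint $u\le l(t)$. Every arm has fewer than $n/2$ pulls in $[u,l(t)-1]$. Apply (5) with $t'=l(t)$, and then apply (a) in rounds $l(t)$ and $t$. This shows that all means on $[u,t]$ are within $2\epsilon$ of their values at $u$.

For a checkpoint $u$, let $*$ be a best arm in round $u$. Put $\Delta_i=\mu_{*,u}-\mu_{i,u}$ and $q=1-\mu_{*,u}$. For a round $t$ assigned to $u$, write $D_t=\Delta_{I(t)}$. The regret of that round is at most $D_t+4\epsilon$.

Fix $c$ with $c_0\le c\le1$, where $c_0=16\epsilon+114\sqrt{L/n}$. We will count the rounds with $D_t>c$.

**Step 3: Saturated arms.** Only checkpoints with $Q:=q+c\le1$ matter, since otherwise no gap exceeds $c$. For such a checkpoint, put $m=\lfloor6400LQ/c^2\rfloor+1$. Then
$$m\le6401\,LQ/c^2\le n/2,\qquad 5\sqrt{L/m}<c/(16\sqrt Q).$$
Call an arm *saturated* if it has at least $m$ pulls in the window.

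Consider a round in which all means over the window are within $2\epsilon\le c/8$ of their values at $u$. The fraction of zeros of each arm lies between the fractions at the two levels in Step 1. Moreover, $\sqrt{x'}-\sqrt x\ge(x'-x)/(2\sqrt Q)$ for $0\le x\le x'\le Q$. Hence every saturated arm satisfies
$$\begin{aligned}\Delta_i\le g&\ \Longrightarrow\ \lambda_i<q+g+c/4&&\text{for }g\in\{0,c/2\},\\ \Delta_i>g&\ \Longrightarrow\ \lambda_i>q+g-c/4&&\text{for }g\in\{c/2,c\}.\end{aligned}\tag{6}$$

By (c), there are $O(JKL/c^2)$ rounds in total in which $D_t>c$ and the pulled arm is unsaturated. Call the other rounds with $D_t>c$ *bad*.

**Step 4: Bad rounds follow few pulls of the best arm.** Let $t$ be a bad round assigned to $u$. We claim that
$$N_*([u,t-1])<2m.\tag{7}$$
By (6), every arm with $\Delta_i\le c/2$ is unsaturated in round $t$, since otherwise it would beat the pulled arm. In particular, $N_*([l(t),t-1])<m$.

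Let $t'\ge l(t)$ be the first round whose pulled arm already has $m$ pulls in $[l(t),t'-1]$. Round $t$ has this property, so $t'\le t$. Arm $I(t')$ is saturated in round $t$, so its gap exceeds $c/2$. It is also saturated in round $t'$, because $l(t')\le l(t)$.

By the choice of $t'$, every arm has at most $m$ pulls in $[l(t),t'-1]$. It thus has fewer than $n/2+m\le n$ pulls in $[u,t'-1]$. By (5), $l(t')\le u$, and so (a) allows us to apply (6) in round $t'$. If $*$ were saturated in that round, it would beat $I(t')$. Therefore $N_*([u,t'-1])<m$, and (7) follows.

**Step 5: Counting bad rounds.** Condition on the history before a checkpoint $u$, without conditioning on $\mathcal G\cap\mathcal R$. The unused uniform variables of arm $*$ are i.i.d.; denote them by $U'_1,U'_2,\dots$. Put $y=q+3c/4$, so that $3Q/4\le y<1$.

Call a round $t$ a *$k$-opportunity* if

- $l(t)\ge u$ and $N_*([u,t-1])=k$;
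- each of these $k$ pulls had mean at least $1-y$;
- $\lambda_{i,t}>y$ for every $i\ne*$.

By (6) and (7), on $\mathcal G\cap\mathcal R$ every bad round assigned to $u$ is a $k$-opportunity for some $k<2m$.

Let $\pi_k$ be the minimum in Lemma 10 for the reversed sequence $\mathbf 1\{U'_k\le y\},\dots,\mathbf 1\{U'_1\le y\}$. It is known once the $k$ pulls have been made. In a $k$-opportunity, the window contains a suffix of these pulls, and each zero among them has $U'_j\le y$. Given the history and the other arms' scores, we therefore have $\lambda_{*,t}\le y$ with probability at least $\pi_k$. In that case arm $*$ is pulled, and no further $k$-opportunity occurs.

The expected number of $k$-opportunities is thus at most $\mathbb E[\min(T,1/\pi_k)]$. By Lemma 10, the sum over $k<2m$ is $O(mL^{7/2}/y)=O(L^{9/2}/c^2)$.

**Step 6: Summation.** Put $F=JKL+(T/n+1)L^{9/2}$. Steps 3 and 5 show that, for $c_0\le c\le1$,
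$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal R}\,\#\{t:D_t>c\}\big]=O(F/c^2).$$
Integrate over $c\ge c_1:=c_0+\sqrt{F/T}$, and bound the remaining part of each $D_t$ by $c_1$. This gives
$$\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal R}]\le(c_1+4\epsilon)T+O(F/c_1)+O(1)=O(\epsilon T+\sqrt{FT}),$$
which is the stated bound. ∎

### C.2 Proof of Theorem 8

**Lemma 11** (Consistency within a window). For every window $W=W(t)$ of ADS-bandit, every interval $V\subseteq W$ and every arm with $N_i(V)\ge1$,
$$|\hat\mu_{i,V}-\hat\mu_{i,W}|\le6\,w(N_i(V)).$$

*Proof.* No window has a significant split. If a split of $W$ has counts $n_1,n_2\ge1$ for arm $i$, then
$$|\hat\mu_{i,W_2}-\hat\mu_{i,W}|\le\frac{n_1}{n_1+n_2}\big(w(n_1)+w(n_2)\big)\le2w(n_2).$$
The final bound is trivial if $n_1=0$. The symmetric bound holds for prefixes.

Let $v$ be the last round of $V$, and put $P=[l(t),v]$. Both $V$ and $P$ are suffixes of $W(v+1)$, and $P$ is a prefix of $W(t)$. The triangle inequality gives the bound $2w(N_i(V))+4w(N_i(P))\le6w(N_i(V))$. ∎

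**Lemma 12** (Drift within a window). Put $\rho=(b\Lambda)^{1/3}$. On $\mathcal H$, each mean varies by at most $170K\rho/C$ over any window.

*Proof.* Let $R$ be the range of the mean of an arm $j$ over a window $W$, and put $D=\lceil\rho/b\rceil$. If $|W|<D$, then $R\le\rho$. Assume $|W|\ge D$.

Let $x$ be the minimum of this mean over $W$. Its steps have size at most $b\le\rho/C$. It therefore visits the interval $[x+2h\rho/C,\ x+(2h+1)\rho/C]$ for each integer $0\le h\le RC/(2\rho)$. Choose one visiting round $t_h$ for each $h$. This gives $H>RC/(2\rho)$ rounds. By globality, the means of any fixed arm in these rounds differ pairwise by at least $\rho$.

Choose an interval $V_h\subseteq W$ of length $D$ containing $t_h$. Every mean varies by at most $\rho$ on $V_h$. Fix an arm $i$ that is pulled in $W$. For each integer $k\ge0$, at most two indices $h$ satisfy
$$k\rho\le|\mu_{i,t_h}-\hat\mu_{i,W}|<(k+1)\rho.$$
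If $k\ge2$ and $N_i(V_h)\ge1$, Lemma 11 and (1) give $(k-1)\rho\le7w(N_i(V_h))$. Since $\Lambda/\rho^2=\rho/b\le D$, this means $N_i(V_h)\le49D/(2(k-1)^2)$. Consequently,
$$\sum_hN_i(V_h)\le4D+49D\sum_{k\ge2}(k-1)^{-2}\le85D.$$
Summing over arms gives $HD\le85KD$. Hence $R\le170K\rho/C$. ∎

*Proof of Theorem 8.* We show that $\mathcal H$ implies the event $\mathcal R$ of Theorem 7 with
$$\epsilon=171K\rho/C,\qquad n=\Big\lceil\frac{\Lambda}{288\epsilon^2}\Big\rceil,\qquad J=\lceil14Tb^{2/3}\rceil+2.$$

Condition (a) follows from Lemma 12, because appending one round adds at most $b\le\rho$ to the drift.

For (b), consider a significant split of an interval on which every mean varies by at most $\epsilon'$. Let $n_1,n_2$ be the counts of the triggering arm. By (1),
$$w(n_1)+w(n_2)\le\epsilon'+\tfrac{11}{12}\big(w(n_1)+w(n_2)\big).$$
Thus $w(n_2)\le12\epsilon'$, that is,
$$n_2\ge\Lambda/(288\,\epsilon'^2).\tag{8}$$
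Taking $\epsilon'=\epsilon$ shows that every cut retains at least $n$ pulls of some arm.

For (c), let $v_1=1$, and let $v_{j+1}$ be the first round $t$ with $l(t)>v_j$. The intervals $[v_j,v_{j+1})$ have the required property, so it remains to count them. If an interval of length $D'$ is cut, then (8) with $\epsilon'=bD'$ and $n_2\le D'$ gives $D'\ge b^{-2/3}/7$. For $j\ge2$, a cut occurs in round $v_{j+1}-1$. It acts on an interval inside $(v_{j-1},v_{j+1})$, because $l(v_j)>v_{j-1}$. Hence $v_{j+1}-v_{j-1}\ge b^{-2/3}/7$, and there are at most $J$ intervals.

Theorem 7 now gives
$$\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal H}]=\tilde O\big(\epsilon T+\sqrt K\,Tb^{1/3}+\sqrt{KT}\big).$$
The complement of $\mathcal H$ contributes at most $2\sqrt T$. Substituting the value of $\epsilon$ completes the proof. ∎
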